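\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pk}{\mathcal{P}_\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ROC}{ROC}
\DeclareMathOperator{\AUC}{AUC}
\DeclareMathOperator{\YI}{YI}
\DeclareMathOperator{\TV}{TV}

\title{\textbf{ROC curves of functional markers with bounded kurtosis:
the limits of the quadratic index}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

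\begin{abstract}
A quadratic index has been recommended for the ROC analysis of functional
markers whose covariance operators differ between the healthy and the diseased
population. Its justification is Gaussian. We ask how much of it remains when
one only knows that every projection of the marker has kurtosis at most
$\kappa\ge3$. For arbitrary means and injective covariance operators we
determine, up to universal constants, how far from one the Youden index of the
best possible rule can be. Only the $\lceil 3/(\kappa-3)\rceil$ largest
variance contrasts matter. For equal means, we obtain the asymptotically sharp
constant when the largest contrast is small compared with the overall
separation, and the exact value for proportional covariance operators. When
$\kappa=3$, the quadratic index becomes perfect as the number of components
grows, whenever the moments force the populations to be mutually singular. In
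contrast, for every $\kappa>3$ there are mutually singular elliptical
populations for which its ROC curve converges to the diagonal.
\end{abstract}

\noindent\textbf{Keywords:} Discriminating index; Elliptical distributions;
Functional data; Kurtosis; Lower bounds; ROC curve.

\section{Introduction}

Many diagnostic procedures record a whole curve for each subject. To assess
such a marker, the curve is reduced to a real-valued index, and the accuracy of
the index is described by its Receiver Operating Characteristic (ROC) curve, by
the area under that curve (AUC) or by the Youden index.

\citet{bbp} study two reductions of this kind. The first is the linear index
that maximizes the AUC. They derive it for Gaussian markers and note that it
remains the best linear index for elliptical markers with a common scatter
operator. The second is the quadratic discriminant computed from $k$ scores,
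which they recommend when the covariance operators differ. They prove
consistency of the estimated ROC curves, with $k$ fixed in the quadratic case,
and report large gains for the quadratic index in Gaussian simulations. Since
this index depends only on means and covariances, it is natural to ask how far
beyond the Gaussian model its advantage extends.

In the Gaussian model the advantage can be dramatic. By the theorem of
\citet{feldman} and \citet{hajek}, many small differences between variances add
up, and the populations are mutually singular once the squared relative
differences fail to be summable. This is one source of the near perfect
classification of functional data, see \citet{dh} and \citet{bct}. Minimax
rates for Gaussian quadratic classifiers are given in \citet{wang}. Outside the
Gaussian model, perfect classification has been obtained by restricting the
dependence between scores: \citet{dai} take them independent, \citet{hr} use
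copulas and, in high dimensions, \citet{ay} impose conditions on mixed moments.

Another line of work specifies some moments and looks for the least favourable
populations. \citet{chernoff} solved this problem for given univariate means
and variances, and \citet{it} treated mean vectors and covariance matrices, see
also \citet{lanckriet}. These bounds are vacuous when the means coincide, which
is the case in which a quadratic index is most needed. In robust estimation, it
is known that moment bounds on projections control covariances in operator norm
\citep{kss}, while Frobenius norm control has been derived from assumptions on
quadratic polynomials \citep{bk}. It is also classical that Gaussian procedures
for covariances are sensitive to kurtosis \citep{mw}, and quadratic rules
adapted to elliptical vectors are proposed in \citet{bose}. We are not aware of
a solution of Chernoff's problem that captures the information carried by the
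covariance operators.

We give such a solution under one assumption on the shape of the laws: all
projections have kurtosis at most $\kappa$. Variance differences still add up
in square, but only over the $\lceil 3/(\kappa-3)\rceil$ most favourable
directions. A linear index, or a quadratic one of at most that rank, attains
the resulting bound up to a constant, and we construct populations on which no
index of any form does better. Thus covariance operators alone can guarantee a
perfect diagnosis when $\kappa=3$, and never when $\kappa>3$. The quadratic
index of \citet{bbp} has the same boundary. It becomes perfect at $\kappa=3$
whenever this can be guaranteed. For any larger $\kappa$ it may become useless,
even on elliptical populations that another index separates perfectly.

Section \ref{sec:prel} introduces the model. Section \ref{sec:bounds} contains
the bounds valid for every index, and Section \ref{sec:quad} deals with the
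quadratic one. Estimated indexes are considered in Section \ref{sec:cons} and
two examples in Section \ref{sec:ex}. Section \ref{sec:final} contains some
comments, and all proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic notions}

Let $X_D\sim P_D$ and $X_H\sim P_H$ be independent markers of a diseased and a
healthy subject, with values in an infinite-dimensional separable Hilbert space
$\HH$. For a measurable index $\Upsilon:\HH\to\R$, let $F_j$ be the
distribution function of $\Upsilon(X_j)$, $j=D,H$, and put
\[
\ROC_\Upsilon(p)=1-F_D\{F_H^{-1}(1-p)\},\qquad
\YI_\Upsilon=\sup_u\{F_H(u)-F_D(u)\}.
\]
Further, $\AUC_\Upsilon$ is the probability that $\Upsilon(X_D)>\Upsilon(X_H)$,
with ties counted as one half. The largest Youden index over all $\Upsilon$ is
the total variation distance $\TV=\TV(P_D,P_H)$. The two laws share a component
of mass $1-\TV$, so that every index satisfies
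\begin{equation}\label{eq:auc}
\AUC_\Upsilon\le 1-(1-\TV)^2/2 .
\end{equation}

Throughout, $X_j$ has mean $\mu_j$ and an injective, trace class covariance
operator $\Gamma_j$. Write $\Gamma=(\Gamma_D+\Gamma_H)/2$. The difference in
location is measured by
\[
\Delta=\sup_{\beta\ne0}\frac{\ip{\beta}{\mu_D-\mu_H}}{\ip{\beta}{\Gamma\beta}^{1/2}}
\in[0,\infty].
\]
It is finite if and only if $\mu_D-\mu_H=\Gamma^{1/2}\delta$ for some
$\delta\in\HH$, and then $\Delta=\|\delta\|$. The difference in dispersion is
described by the unique self-adjoint operator $A$, with $\|A\|\le1$, such that
\[
\Gamma_j=\Gamma^{1/2}B_j\Gamma^{1/2},\qquad B_D=I+A,\qquad B_H=I-A .
\]
Let $A_+$ and $A_-$ be its positive and negative parts. We denote by
$(a_\ell)$, $(a_\ell^+)$ and $(a_\ell^-)$ the min--max values of $|A|$, $A_+$
and $A_-$, and call them \textsl{variance contrasts}. Recall that the $\ell$-th
min--max value of an operator $B\ge0$ is the supremum, over $\ell$-dimensional
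subspaces, of the minimum of $\ip{b}{Bb}$ on their unit sphere. These values
decrease to the top of the essential spectrum, and those exceeding the limit
are the eigenvalues above it. If $\Gamma_D$ and $\Gamma_H$ have common
eigenfunctions, with eigenvalues $\lambda_{j,\ell}$, then $A$ is diagonal with
entries $(\lambda_{D,\ell}-\lambda_{H,\ell})/(\lambda_{D,\ell}+\lambda_{H,\ell})$.
Common eigenfunctions are not assumed below.

\subsection{The kurtosis model}

Fix $\mu_j$ and $\Gamma_j$. Let $\Pk$ be the set of pairs $(P_D,P_H)$ with
these means and covariance operators such that
\[
\E\ip{\beta}{X_j-\mu_j}^4\le\kappa\,\ip{\beta}{\Gamma_j\beta}^2,
\qquad \beta\in\HH,\quad j=D,H,
\]
and put $\eps=\kappa/3-1$. This condition on projections controls all
semidefinite quadratic forms.

\begin{lemma}\label{lem:var}
Let $(P_D,P_H)\in\Pk$ and $\beta_1,\dots,\beta_L\in\HH$, and let $C$ be the
matrix with entries $\ip{\beta_\ell}{\Gamma_j\beta_{\ell'}}$. Then
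\[
\Var\Big(\sum_{\ell\le L}\ip{\beta_\ell}{X_j-\mu_j}^2\Big)
\le \eps(\tr C)^2+2(1+\eps)\tr(C^2).
\]
\end{lemma}

The proof is a standard Gaussian averaging, and the right-hand side is the
familiar variance for elliptical laws \citep{mw}. Taking $C=I$ and $L$ large
shows that $\Pk$ is empty for $\kappa<3$, so we assume $\kappa\ge3$. The class
$\mathcal P_3$ allows independent scores with kurtosis at most three. It also
allows all laws with
$\E e^{\ip{\beta}{X_j-\mu_j}}\le e^{\ip{\beta}{\Gamma_j\beta}/2}$ for every
$\beta$, whose scores may be dependent.

Our object of study is the Youden index that the moments guarantee, together
with its odds:
\[
Y_\kappa=\inf_{(P_D,P_H)\in\Pk}\ \sup_\Upsilon\ \YI_\Upsilon,\qquad
O_\kappa=\frac{Y_\kappa}{1-Y_\kappa}\in[0,\infty].
\]

\section{Bounds valid for every index}\label{sec:bounds}

\subsection{The number of useful directions}

Define
\[
m=\Big\lceil\frac{3}{\kappa-3}\Big\rceil=\lceil 1/\eps\rceil,\qquad
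\Lambda=\sum_{\ell=1}^{m}a_\ell^2,\qquad
N=1+\Delta^2+\frac{\Delta^4+\Lambda}{\kappa},
\]
with $m=\infty$ when $\kappa=3$.

\begin{theorem}\label{th:order}
For all $\kappa\ge3$, all means and all injective covariance operators,
\[
\frac{1}{360\,N}\le 1-Y_\kappa\le\frac{90}{N}.
\]
More precisely, the following statements hold.
\begin{itemize}
\item[a)] If $N<\infty$, there is a pair in $\Pk$ for which every index
satisfies $\YI_\Upsilon\le1-1/(360N)$.
\item[b)] If $N<\infty$, there is an index with $\YI_\Upsilon\ge1-90/N$ for all
pairs in $\Pk$ simultaneously. It is linear, or quadratic with finite rank at
most $m$. If $N=\infty$, the same holds with any number smaller than one in
place of $1-90/N$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:FH}
All pairs in $\Pk$ are mutually singular if and only if either $\Delta=\infty$,
or $\kappa=3$ and $A$ is not a Hilbert--Schmidt operator.
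\end{corollary}

\begin{remark}
By the Feldman--H\'ajek theorem, the Gaussian pair is singular if and only if
$\Delta=\infty$, or $A$ is not Hilbert--Schmidt, or $\|A\|=1$. Hence, when
$\|A\|<1$, the Gaussian criterion is exactly the criterion for all of
$\mathcal P_3$ to be singular. Its covariance part is lost for every
$\kappa>3$, and Theorem \ref{th:order} describes the transition.
\end{remark}

\subsection{Sharp constants for equal means}

Suppose now that $\mu_D=\mu_H=\mu$, so that the information comes from the
covariance operators. For a finitely supported sequence $z\ge0$ let
\[
\sigma(z)^2=\eps\Big(\sum_\ell z_\ell\Big)^2+2(1+\eps)\sum_\ell z_\ell^2 .
\]
With products of sequences taken term by term, define
\begin{equation}\label{eq:tau}
\tau=\max_{\pm}\ \sup_{z\ge0,\ z\ne0}
\left[\frac{2\sum_\ell z_\ell a^\pm_\ell}
{\sigma\{z(1+a^\pm)\}+\sigma\{z(1-a^\pm)\}}\right]^2 .
\end{equation}
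The ratio in \eqref{eq:tau} belongs to a weighted sum of squared scores. Its
numerator is the difference of the means, and its denominator adds the two
standard deviations allowed by Lemma \ref{lem:var}.

\begin{theorem}\label{th:sharp}
Assume that $\mu_D=\mu_H$ and $\kappa\ge3$.
\begin{itemize}
\item[a)] We have $\Lambda/(4\kappa)\le\tau\le O_\kappa\le72\,\Lambda/\kappa$.
\item[b)] For each $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such
that
\[
\tau\le O_\kappa\le(1+\eta)\,\tau\qquad\text{whenever }\ \|A\|\le c_\eta\,\tau .
\]
\item[c)] If $\kappa>3$ and $a_\ell=a>0$ for all $\ell$, then $O_\kappa$ is the
unique root $t>0$ of
\begin{equation}\label{eq:root}
(1+a)\sqrt{\eps t}+(1-a)\min\{t,\sqrt{\eps t}\}=2a .
\end{equation}
In particular, $Y_\kappa=a^2/(a^2+\eps)$ when $\eps\le a$. The infimum is
attained by a pair in which each law is a mixture of two Gaussian laws,
possibly degenerate.
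\end{itemize}
\end{theorem}

\begin{remark}
Part b) covers the whole near perfect regime. Indeed $\|A\|\le1$, so that
$1-Y_\kappa\sim1/\tau$ as $\tau\to\infty$, uniformly in $\kappa$ and in the
operators. It also covers moderate accuracy arising from many small contrasts.
In both regimes the worst case is governed by a semidefinite form: directions
in which the disease raises the variance do not reinforce those in which it
lowers it. Part c) includes the proportional model $\Gamma_D=\rho\,\Gamma_H$,
$\rho\ne1$.
\end{remark}

\section{The quadratic index}\label{sec:quad}

Fix an orthonormal basis $\{\phi_\ell\}$ of $\HH$ and let
$\mathbf x=(\ip{\phi_1}{X},\dots,\ip{\phi_k}{X})^\top$. Denote by $\mathbf m_j$
and $\Sigma_j$ its mean and covariance matrix in population $j$. Up to an
additive constant, the quadratic index of \citet{bbp} is
\[
\Upsilon_k=Q_H-Q_D,\qquad
Q_j(X)=(\mathbf x-\mathbf m_j)^\top\Sigma_j^{-1}(\mathbf x-\mathbf m_j).
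\]
Let $\Delta_k$ and $A_k$ be the analogues of $\Delta$ and $A$ for $\mathbf x$.

\subsection{Kurtosis at most three}

\begin{theorem}\label{th:three}
For every pair in $\mathcal P_3$ and every $k$,
\[
1-\AUC_{\Upsilon_k}\le\frac{40}{\Delta_k^2+\tr(A_k^2)} .
\]
Consequently, $\AUC_{\Upsilon_k}\to1$ for all pairs in $\mathcal P_3$ if and
only if $Y_3=1$.
\end{theorem}

\subsection{Elliptical markers}

An elliptical element with a scatter operator of infinite rank is a Gaussian
element multiplied by an independent scale \citep{bst}. We use the following
assumptions.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $X_j=\mu_j+S\,V_j$, where $V_j$ is centred Gaussian with
covariance operator $\Gamma_j$, and $S>0$ is independent of $V_j$ with
$\E S^2=1$. The law of $S$ has no atoms and is the same in both populations.
\item\label{A2} $\|A\|<1$ and $\Delta<\infty$.
\end{enumerate}

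Under \ref{A1} every projection has kurtosis $3\,\E S^4$, which may be as close
to three as we wish. Put $\omega(h)=\sup_u\PP(u\le\log S^2\le u+h)$, which
tends to zero with $h$.

\begin{theorem}\label{th:ell}
Assume \ref{A1}, \ref{A2} and that $\Gamma_D-\Gamma_H$ is positive
semidefinite.
\begin{itemize}
\item[a)] If $\mu_D=\mu_H$, then $\YI_{\Upsilon_k}\le\omega(\log\bar\rho)$ for
every $k$, where $\bar\rho=(1+\|A\|)/(1-\|A\|)$.
\item[b)] If $A$ is compact but not of trace class, then
$\sup_{0<p<1}|\ROC_{\Upsilon_k}(p)-p|\to0$ as $k\to\infty$.
\item[c)] If $A$ is compact but not Hilbert--Schmidt, then the AUC of the ratio
$Q_H/Q_D$ tends to one. In particular $P_D$ and $P_H$ are mutually singular,
although b) applies.
\end{itemize}
\end{theorem}

The reason for b) is that $\Upsilon_k$ ends up ranking subjects by their scale
$S$, which carries no information. The ratio in c) removes the scale. For equal
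means it is equivalent to the likelihood ratio of the angular Gaussian laws of
\citet{tyler}.

\section{Consistency results}\label{sec:cons}

We now check that these conclusions survive estimation. Let
$\widehat{\mathbf m}_j$ and $\widehat\Sigma_j$ be the sample means and
covariance matrices of the scores, based on independent samples of sizes $n_D$
and $n_H$. Let $\widehat\Upsilon_k$ be the plug-in version of $\Upsilon_k$. For
a nonzero $k\times k$ matrix $W$, positive or negative semidefinite, put
\[
r(W)=\frac{\tr\{W(\Sigma_D-\Sigma_H)\}}{\sigma_D(W)+\sigma_H(W)},\qquad
\sigma_j(W)^2=\eps\{\tr(W\Sigma_j)\}^2+2(1+\eps)\tr\{(W\Sigma_j)^2\}.
\]
Let $\widehat W$ maximize the plug-in version $\widehat r$ of $r$, and define
$\widetilde\Upsilon_k(X)=(\mathbf x-\widehat{\mathbf m}_H)^\top\widehat W
(\mathbf x-\widehat{\mathbf m}_H)$. The accuracy measures below refer to new
subjects, conditionally on the samples.

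\begin{theorem}\label{th:cons}
Let $(P_D,P_H)\in\Pk$ satisfy \ref{A2}, and let $k\to\infty$ with
$k^2/\min(n_D,n_H)\to0$.
\begin{itemize}
\item[a)] If $\kappa=3$ and $A$ is not Hilbert--Schmidt, then
$\AUC_{\widehat\Upsilon_k}\to1$ in probability. Under the hypotheses of Theorem
\ref{th:ell} b), $\sup_p|\ROC_{\widehat\Upsilon_k}(p)-p|\to0$ in probability.
\item[b)] If $\mu_D=\mu_H$, then
\[
1-\AUC_{\widetilde\Upsilon_k}\le\frac{1}{1+\tau}+o_P(1),\qquad
1-\YI_{\widetilde\Upsilon_k}\le\frac{2}{1+\tau}+o_P(1).
\]
\end{itemize}
\end{theorem}

In the regime of Theorem \ref{th:sharp} b), the last bound is asymptotically
within a factor two of the smallest one that any index can guarantee.

\section{Two examples}\label{sec:ex}

\subsection{Proportional covariance operators}

Scenario \textbf{P0} in the simulations of \citet{bbp} has zero means and
$\Gamma_D=2\,\Gamma_H$. The Gaussian pair is then singular. Here $A=I/3$, and
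Corollary \ref{cor:FH} and Theorem \ref{th:sharp} c) give
\[
Y_\kappa=\frac{1}{3\kappa-8},\qquad 3\le\kappa\le4 .
\]
The guarantee falls from $1$ at $\kappa=3$ to $0.4$ at $\kappa=3.5$ and $0.25$
at $\kappa=4$. In the last case a least favourable pair is $X_j=S_jV$, with $V$
Gaussian with covariance operator $\Gamma_H$. In both populations $S_j^2=4/3$
with probability $3/4$. Otherwise $S_H^2=0$ and $S_D^2=4$. By \eqref{eq:auc},
no index has an AUC above $23/32$ for this pair.

\subsection{Common principal components}

Let the means be zero and let $\Gamma_H$ be the covariance operator of Brownian
motion. Let $\Gamma_D$ have the same eigenfunctions, with
\[
\lambda_{D,\ell}=(1+c\,\ell^{-\gamma})\,\lambda_{H,\ell},\qquad
c>0,\quad 0<\gamma<1/2 .
\]
This is a common principal component model with ordered eigenvalues, as
considered by \citet{bbp}. We have $a_\ell\asymp\ell^{-\gamma}$, so that
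$\AUC_{\Upsilon_k}\to1$ throughout $\mathcal P_3$, whereas
\[
1-Y_\kappa\asymp(\kappa-3)^{1-2\gamma}\qquad\text{as }\kappa\downarrow3 .
\]
Now take Student processes with these covariance operators and any number
$\nu>4$ of degrees of freedom, so that $\kappa=3+6/(\nu-4)$. The populations
are mutually singular, yet the ROC curve of $\Upsilon_k$ converges to the
diagonal. For fixed $\nu$, Theorem \ref{th:ell} a) gives
$\sup_k\YI_{\Upsilon_k}\to0$ as $c\to0$. Hence, for small $c$, no choice of the
number of components repairs the index.

\section{Final Comments}\label{sec:final}

The two indexes of \citet{bbp} depend on normality in very different ways. A
difference between means with $\Delta=\infty$ gives a perfect diagnosis
whatever the laws are. A difference between covariance operators gives a
guarantee that stops growing after about $3/(\kappa-3)$ directions, and feeding
further directions into the quadratic index can destroy its accuracy.

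Our bounds concern the least favourable laws, and a particular marker may
behave much better. We have not optimized the constants in Theorem
\ref{th:order}, and the sharp constant for unequal means remains open. Section
\ref{sec:cons} uses a fixed basis and a given $\kappa$. Estimated principal
directions and an estimated kurtosis bound are not covered.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:var} and auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Call the sum $f$ and let $\beta=\sum_\ell g_\ell\beta_\ell$, with independent
standard normal $g_\ell$. Averaging over $g$ turns $\ip{\beta}{X_j-\mu_j}^4$
into $3f^2$, and $\ip{\beta}{\Gamma_j\beta}^2$ into $(\tr C)^2+2\tr(C^2)$.
Hence $\E f^2\le(1+\eps)\{(\tr C)^2+2\tr(C^2)\}$, while $\E f=\tr C$.
\end{proof}

The inequality $t\ge r^2$ in the next lemma is that of \citet{chernoff}.

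\begin{lemma}\label{lem:cher}
Let $f(X_j)$ have mean $e_j$ and standard deviation at most $\sigma_j>0$, with
$e_D>e_H$. Put $r=(e_D-e_H)/(\sigma_D+\sigma_H)$.
\begin{itemize}
\item[a)] Suppose that $t=\TV/(1-\TV)$ is finite, and let $P_0$ be the
normalization of $\min(P_D,P_H)$. Then $|\int f\,dP_0-e_j|\le\sigma_j\sqrt t$,
so that $t\ge r^2$. If $f\ge0$, then also $\int f\,dP_0\le(1+t)e_j$.
\item[b)] We have $1-\YI_f\le2/(1+r^2)$ and $1-\AUC_f\le1/(1+r^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The density $dP_0/dP_j$ is at most $1+t$, so its variance under $P_j$ is at
most $t$. Part a) follows from the Cauchy--Schwarz inequality. For b), apply
Cantelli's inequality to each $f(X_j)$ at the threshold
$e_H+r\sigma_H=e_D-r\sigma_D$, and then to $f(X_D)-f(X_H)$.
\end{proof}

By a \textsl{noise} we mean a linear map $b\mapsto\ip{b}{\xi}$ from $\HH$ into
$L^4$ such that $\ip{b}{\xi}$ has mean zero and variance $\|b\|^2$. It is
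\textsl{symmetric} if every $\ip{b}{\xi}$ is. Its fourth cumulant is
$c_\xi(b)=\E\ip{b}{\xi}^4-3\|b\|^4$. If $\xi$ has independent random signs as
coordinates along an orthonormal family $\{e_i\}$, and independent Gaussian
coordinates on the orthogonal complement, then
$c_\xi(b)=-2\sum_i\ip{b}{e_i}^4$. For a Hilbert--Schmidt operator $T$ and an
orthonormal basis $\{e_i\}$, the series $T\xi=\sum_i\ip{e_i}{\xi}Te_i$
converges in mean square to a random element of $\HH$, and
$\ip{\beta}{T\xi}=\ip{T^*\beta}{\xi}$.

All our unfavourable pairs come from the following lemma.

\begin{lemma}\label{lem:mix}
Let $t>0$ and $w=1/(1+t)$, and let $\xi_0,\xi_D,\xi_H$ be symmetric noises. For
$j=D,H$, let $v_j\in\HH$, let $K_j\ge0$ be a bounded operator, and put
\[
G_j=K_j+v_j\otimes v_j-I,\qquad C_j=I-G_j/t-v_j\otimes v_j/t^2 .
\]
Assume that $C_j\ge0$, that the law of
$\mu_j+\Gamma^{1/2}B_j^{1/2}(v_j+K_j^{1/2}\xi_0)$ does not depend on $j$, and
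that
\begin{equation}\label{eq:mix}
\frac3t\ip{b}{G_jb}^2+w\,c_{\xi_0}(K_j^{1/2}b)+(1-w)\,c_{\xi_j}(C_j^{1/2}b)\le3\eps
\end{equation}
for both $j$ and all unit vectors $b$. Then some pair in $\Pk$ has
$\TV\le1-w$. In particular, $O_\kappa\le t$.
\end{lemma}

\begin{proof}
Using an independent coin, let $Z_j$ equal $v_j+K_j^{1/2}\xi_0$ with
probability $w$, and $-v_j/t+C_j^{1/2}\xi_j$ otherwise. Fix a unit vector $b$
and put $g=\ip{b}{G_jb}$. The two conditional second moments of $\ip{b}{Z_j}$
are $1+g$ and $1-g/t$. Since $1-w=wt$, it follows that $Z_j$ is a noise.

If $U$ is symmetric with fourth cumulant $c$ and $x\in\R$, then
\[
\E(x+U)^4=3\{\E(x+U)^2\}^2-2x^4+c .
\]
Moreover, $w(1+g)^2+(1-w)(1-g/t)^2=1+g^2/t$. Thus \eqref{eq:mix} gives
$\E\ip{b}{Z_j}^4\le\kappa$. The laws of $X_j=\mu_j+\Gamma^{1/2}B_j^{1/2}Z_j$
therefore form a pair in $\Pk$, and they share a component of mass $w$.
\end{proof}

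Random signs have a negative cumulant, which compensates for the kurtosis
created by mixing. They lose a factor three in the constant, however. The sharp
constant is obtained by concentrating a Gaussian noise near an ellipsoid.

\begin{lemma}\label{lem:tilt}
For each $\eta\in(0,1)$ there is $u_0>0$ with the following property. If
$0\le u_i\le u_0$ and $\sum_iu_i^2\le1$, then there is a symmetric noise on
$\ell^2$ such that
\[
c_\xi(b)\le-6(1-\eta)\Big(\sum_iu_ib_i^2\Big)^2\qquad\text{for all }b\in\ell^2 .
\]
\end{lemma}

\begin{proof}
By adding coordinates, which are discarded at the end, we may assume that
$\sum u_i^2=1$. Let $x_i$ be independent standard normal variables. Put
$T=\sum u_i(x_i^2-1)/\sqrt2$ and $\psi(y)=\exp(-Ly^2/2)$, where $L$ is fixed
with $L/(1+L)>1-\eta$. Let $\E'$ denote expectation under the density
$\psi(T)/\E\psi(T)$. This law is invariant under changes of sign of the
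coordinates.

Take a finitely supported $b$, and write $U=\sum b_ix_i$ and $q=\sum u_ib_i^2$.
The first two derivatives of $T$ in the direction $b$ are
$T_1=\sqrt2\sum u_ib_ix_i$ and $\sqrt2\,q$, and the higher ones vanish. Four
Gaussian integrations by parts give
\[
\E\big[(U^4-6\|b\|^2U^2+3\|b\|^4)\psi(T)\big]
=\E\big[\psi^{(4)}(T)T_1^4+6\sqrt2\,q\,\psi^{(3)}(T)T_1^2+6q^2\psi''(T)\big].
\]
The variable $T_1$ is centred normal with variance at most $2u_0q$. Hence the
first two terms on the right are $O(u_0)q^2$, with a constant depending only on
$L$. As $u_0\to0$, Lyapunov's theorem shows that $T$ tends in law to a standard
normal variable $Z$, uniformly in $(u_i)$. Moreover,
\[
\frac{\E\psi''(Z)}{\E\psi(Z)}=\frac{\E\{(Z^2-1)\psi(Z)\}}{\E\psi(Z)}=-\frac{L}{1+L}.
\]
Therefore, uniformly in $b$,
\begin{align*}
\E'U^4-3(\E'U^2)^2
&=\E'(U^4-6\|b\|^2U^2+3\|b\|^4)-3(\E'U^2-\|b\|^2)^2\\
&\le-6\Big\{\frac{L}{1+L}-o(1)\Big\}q^2 .
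\end{align*}
Two integrations by parts give $\E'x_i^2=1+O(u_0)$, uniformly in $i$. Under the
new law the variables $\xi_i=x_i/(\E'x_i^2)^{1/2}$ are orthonormal, and they
satisfy the required inequality when $u_0$ is small. In particular
$\E'\ip{b}{\xi}^4\le3\|b\|^4$, so the inequality extends to $\ell^2$ by
continuity in $L^4$.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:bounds}}

We first record three facts.

(F1) Suppose that $a_L^+>0$. By the spectral theorem there are orthonormal
vectors $e_1,\dots,e_L$ with $\|(A-a_\ell^+)e_\ell\|$ arbitrarily small. The
range of $\Gamma^{1/2}$ is dense, so we may approximate $e_\ell$ by
$\Gamma^{1/2}\beta_\ell$. The covariance matrix of
$(\ip{\beta_\ell}{X_j})_{\ell\le L}$ is then arbitrarily close to
$\mathrm{diag}(1+a_\ell^+)$ for $j=D$, and to $\mathrm{diag}(1-a_\ell^+)$ for
$j=H$. The same holds for $a^-$ with the populations interchanged. In that case
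the indexes below are multiplied by $-1$.

(F2) The spectral subspace on which $|A|>a_{m+1}$ has dimension at most $m$. It
has an orthonormal basis $\mathcal T$ of eigenvectors of $A$. If $\Pi$ is the
projection on it, then
\[
\big\||A|\Pi\big\|_{\hs}^2\le\Lambda,\qquad \|A(I-\Pi)\|^2\le\Lambda/m .
\]
When $m=\infty$ and $\Lambda<\infty$, read $a_{m+1}=0$ and $1/m=0$.

(F3) Since $1/m\le\min(1,\eps)$,
\begin{equation}\label{eq:budget}
(1+\eps)(y+1/m)\le y+3\eps,\qquad 0\le y\le1 .
\end{equation}
Also $\sigma(z)^2\le\kappa\sum z_\ell^2$ if $z$ has at most $m$ nonzero terms.
This is clear for $\eps=0$, and otherwise follows from $\eps m\le1+\eps$.

\begin{proof}[Proof of Theorem \ref{th:order}]
a) Write $\mu_D-\mu_H=\Gamma^{1/2}\delta$ and $\Theta=\Delta^4+\Lambda$. We
apply Lemma \ref{lem:mix} with $t=\max(1,2\Delta^2,360\,\Theta/\kappa)$, a
Gaussian noise $\xi_0$, the shifts $v_D=-B_D^{1/2}\delta/2$ and
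$v_H=B_H^{1/2}\delta/2$, and
\begin{equation}\label{eq:K}
K_D=I-2A_+(I+A_+)^{-1},\qquad K_H=I-2A_-(I+A_-)^{-1}.
\end{equation}
We have $B_jK_j=I-|A|$ and $B_D+B_H=2I$. Hence the two Gaussian laws in the
lemma have the same covariance operator and the same mean. Furthermore,
$0\le I-K_j\le2|A|$ and $\|v_j\|^2\le\Delta^2/2$, which gives
$C_j\ge(1-\Delta^2/t)I\ge I/2$.

Fix $j$ and let $U=v_j\otimes v_j+2|A|\Pi$ and $U'=C_j^{-1/2}UC_j^{-1/2}$. Then
$\|U\|_{\hs}^2\le5\Theta$ and $\|U'\|_{\hs}^2\le20\,\Theta$. Let $\xi_j$ have
independent random signs as coordinates in an orthonormal eigenbasis $\{e_i\}$
of $U'$. For a unit vector $b$ put
$y=\min\{1,\sum_i\ip{C_j^{1/2}b}{e_i}^4\}$. The Cauchy--Schwarz inequality
gives $\ip{b}{Ub}^2\le20\,\Theta y$. By (F2),
\[
\ip{b}{G_jb}^2\le2\ip{b}{Ub}^2+8\Lambda/m\le40\,\Theta\,(y+1/m).
\]
Since $1-w\ge1/2$, the left-hand side of \eqref{eq:mix} is at most
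$(1+\eps)(y+1/m)-y$. This is at most $3\eps$ by \eqref{eq:budget}. Finally,
$1/w=1+t\le360N$.

b) Consider first $f(x)=\ip{\beta}{x}$, with $\ip{\beta}{\Gamma\beta}=1$ and
$d=\ip{\beta}{\mu_D-\mu_H}>0$. Its two variances add up to $2$, so Lemma
\ref{lem:cher} b) gives $1-\YI_f\le8/d^2$. Markov's inequality for fourth
moments, at the midpoint of the means, gives $1-\YI_f\le64\kappa/d^4$. Here $d$
can be taken arbitrarily close to $\Delta$.

Next, $\Lambda\le\sum_{\ell\le m}(a_\ell^+)^2+\sum_{\ell\le m}(a_\ell^-)^2$,
and by symmetry we may assume that the first sum is at least $\Lambda/2$. Take
a finite $L\le m$ with $a_L^+>0$ and $\beta_\ell$ as in (F1). Put
\[
f(x)=\sum_{\ell\le L}a_\ell^+\ip{\beta_\ell}{x-\mu_H}^2,\quad
J_1=\sum_{\ell\le L}(a_\ell^+)^2,\quad
J_2=\sum_{\ell\le L}a_\ell^+\ip{\beta_\ell}{\mu_D-\mu_H}^2 .
\]
The following estimates hold up to a relative error that (F1) makes arbitrarily
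small. The means of $f$ differ by $2J_1+J_2$. Expand $f(X_j)$ around $\mu_j$.
By Lemma \ref{lem:var} and (F3), the standard deviations of the two quadratic
terms add up to at most $(8\kappa J_1)^{1/2}$. The linear term appears only for
$j=D$, and its variance is at most $8J_2$. Lemma \ref{lem:cher} therefore
applies with
\[
r^2\ge\frac{(2J_1+J_2)^2}{\{(8\kappa J_1)^{1/2}+(8J_2)^{1/2}\}^2}
\ge\frac{2J_1+J_2}{4\kappa+8}\ge\frac{2J_1}{7\kappa}.
\]
Thus $1-\YI_f$ can be made smaller than any number exceeding $14\kappa/\Lambda$.

These bounds are uniform over $\Pk$, and every index has $1-\YI\le1$. The
largest of $1$, $\Delta^2/8$, $\Delta^4/(64\kappa)$ and $\Lambda/(14\kappa)$ is
at least $N/87$. This proves b), including the case $N=\infty$.
\end{proof}

Corollary \ref{cor:FH} follows at once, since $\Lambda\le m<\infty$ for
$\kappa>3$, while for $\kappa=3$ we have $\Lambda<\infty$ exactly when $A$ is
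Hilbert--Schmidt.

For equal means we need more freedom in choosing the common component. Suppose
that $0\le a\le1$ and that $p,p'\ge0$ satisfy
\begin{equation}\label{eq:cover}
(1+a)p+(1-a)p'\ge2a .
\end{equation}
Put $g'=\min\{p',2a/(1-a)\}$, with $2/0=\infty$, and define $g$ by
$(1+a)(1-g)=(1-a)(1+g')$. Then $0\le g\le\min(p,1)$. In words, the larger
variance is lowered by a fraction at most $p$, and the smaller one is raised by
a fraction at most $p'$, until they meet.

At a spectral value $a\ge0$ of $A$ we set $G_D=-g$ and $G_H=g'$. At a spectral
value $-a<0$ we set $G_H=-g$ and $G_D=g'$. The numbers $p,p'$ may depend on the
sign, and may be specified separately on each member of an orthonormal family
of eigenvectors. We call the resulting $G_D,G_H$ \textsl{matching operators}.
They commute with $A$ and satisfy
\begin{equation}\label{eq:match}
I+G_j\ge0,\qquad B_D(I+G_D)=B_H(I+G_H).
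\end{equation}
When $\mu_D=\mu_H$, the choice $v_j=0$, $K_j=I+G_j$ thus yields a common
component in Lemma \ref{lem:mix}, whatever $\xi_0$ is.

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The case $A=0$ is trivial and we exclude it.

a) In \eqref{eq:tau} we may restrict $z$ to the indices with $a_\ell^\pm>0$,
because $\sigma$ is increasing in each coordinate. Apply Lemmas \ref{lem:var}
and \ref{lem:cher} a) to $f(x)=\sum z_\ell\ip{\beta_\ell}{x-\mu}^2$, with
$\beta_\ell$ as in (F1). This gives $\tau\le O_\kappa$. The weights used in the
previous proof, where now $J_2=0$, give $\tau\ge J_1/(2\kappa)$ and hence
$\tau\ge\Lambda/(4\kappa)$.

For the upper bound assume $\Lambda<\infty$. Apply Lemma \ref{lem:mix} with
$t=72\Lambda/\kappa$, $v_j=0$ and $K_j$ as in \eqref{eq:K}. Let all three
noises have random signs along $\mathcal T$ and be Gaussian on the complement.
For a unit vector $b$ put $y=\sum_{e\in\mathcal T}\ip{b}{e}^4\le1$. By (F2),
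$\ip{b}{G_jb}^2\le8\Lambda(y+1/m)$. The operators $K_j$ and $C_j$ are diagonal
along $\mathcal T$ and $wK_j+(1-w)C_j=I$. By convexity, the two cumulant terms
in \eqref{eq:mix} add up to at most $-2y$. Now \eqref{eq:budget} yields
\eqref{eq:mix}.

b) By a) we may assume $0<\tau<\infty$. It is enough to show that
$\limsup O_\kappa/\tau\le1$ along every sequence of problems with
$\|A\|/\tau\to0$. Passing to subsequences, we may assume that either
$\tau\to\infty$ (Case I) or $\tau$ is bounded (Case II). In Case II,
$\|A\|\to0$. From $\sigma(z)\ge\sqrt\eps\sum z_\ell$ we get
\begin{equation}\label{eq:epstau}
\eps\tau\le\|A\|^2\le1 ,
\end{equation}
so that $\eps\to0$ in both cases.

\textsl{Step 1: duality.} Let $\mathcal B$ be the set of
$(h,u)\in\R\times\ell^2$ with nonnegative entries such that
\[
\frac{h^2}{\eps}+\frac{\|u\|^2}{2(1+\eps)}\le\tau .
\]
If $\eps=0$, we require $h=0$ and read $h^2/\eps$ as zero. The set $\mathcal B$
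is convex and weakly compact, and
$\max_{\mathcal B}\sum z_\ell(h+u_\ell)=\sqrt\tau\,\sigma(z)$ for $z\ge0$. Fix
a sign, say $+$. By \eqref{eq:tau}, for each finitely supported probability
vector $z$,
\[
\max_{(h,u),(h',u')\in\mathcal B}\ \sum_\ell z_\ell
\big\{(1+a_\ell^+)(h+u_\ell)+(1-a_\ell^+)(h'+u'_\ell)-2a_\ell^+\big\}\ge0 .
\]
The minimax theorem of \citet{fan} allows us to exchange the maximum and the
infimum for a function that is affine in each of two variables ranging over
convex sets, provided that it is continuous in the maximizing variable and that
this variable ranges over a compact set. Hence there are
$(h,u),(h',u')\in\mathcal B$ such that \eqref{eq:cover} holds for every $\ell$
with
\[
a=a_\ell^+,\qquad p=h+u_\ell,\qquad p'=h'+u'_\ell .
\]

\textsl{Step 2: removing large entries.} In Case I, replace $u_\ell$ by
$\min(u_\ell,1)$. Then, at the $O(\sqrt\tau)$ indices where
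$u'_\ell>\tau^{1/4}$, set $u'_\ell=0$ and $u_\ell=1$. This preserves
\eqref{eq:cover}, which always holds when $p\ge1$.

In Case II, replace both pairs by their average multiplied by $1+\|A\|$. Then
$p=p'\ge a_\ell^+$, and this remains true after truncating $u_\ell=u'_\ell$ at
$\|A\|$. Again \eqref{eq:cover} holds.

In either case both pairs now satisfy
\begin{equation}\label{eq:flat}
h^2/\eps+\|u\|^2/2\le\{1+o(1)\}\tau,\qquad \max_\ell u_\ell=o(\sqrt\tau).
\end{equation}

\textsl{Step 3: the operators.} Let $a_\infty^+=\lim a_\ell^+$. The values
$a_\ell^+>a_\infty^+$ are eigenvalues of $A$, with orthonormal eigenvectors
$e_\ell^+$. On $e_\ell^+$ we use $p=h+u_\ell$ and $p'=h'+u'_\ell$. The rest of
the nonnegative spectrum lies in $[0,a_\infty^+]$, and there we use $p=h$ and
$p'=h'$. With this choice \eqref{eq:cover} holds at $a_\infty^+$, as we see by
letting $\ell\to\infty$. It also holds at $0$, and hence on the whole interval
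by linearity. Repeat the construction for the sign $-$, and let $G_D,G_H$ be
the matching operators.

In Case I, \eqref{eq:epstau} gives $h'\le1$, so that $\|G_j\|\le1+\tau^{1/4}$.
In Case II, $\|G_j\|\le2\|A\|/(1-\|A\|)\to0$. Thus $\|G_j\|=o(\tau)$ in both
cases.

\textsl{Step 4: the noises.} Fix $\eta\in(0,1/2)$ and $j$. Let $(h_\pm,u^\pm)$
be the pair that bounds $|G_j|$ on the spectral half of sign $\pm$. Put
\[
s_\pm^2=\|u^\pm\|^2+\eta\tau,\qquad
q_\pm(b)=\sum_{\ell:\,a_\ell^\pm>a_\infty^\pm}u_\ell^\pm\ip{b}{e_\ell^\pm}^2,\qquad
R(b)=\frac{q_+(b)^2}{s_+^2}+\frac{q_-(b)^2}{s_-^2}.
\]
By \eqref{eq:flat}, Lemma \ref{lem:tilt} eventually applies to $u^+/s_+$ and to
$u^-/s_-$. Use it independently along $\{e_\ell^+\}$ and $\{e_\ell^-\}$, and
add independent Gaussian coordinates on the complement. This gives a symmetric
noise with
\[
c_{\xi_j}(b)\le-6(1-\eta)R(b).
\]
In Case I take $\xi_0$ Gaussian. In Case II the construction does not depend on
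$j$, and we take $\xi_0=\xi_D=\xi_H$.

\textsl{Step 5: verification.} Let $t=(1+\eta)\tau/(1-2\eta)$, $v_j=0$ and
$K_j=I+G_j$. Then $\|C_j-I\|\to0$, so that eventually $C_j\ge0$. In Case I we
have $w\to0$, and in Case II we have $\|K_j-I\|\to0$. The operators $K_j$ and
$C_j$ are diagonal along the $e_\ell^\pm$. Hence, eventually, the two cumulant
terms in \eqref{eq:mix} add up to at most $-6(1-2\eta)R(b)$ for all $b$.

The operator $G_j$ has opposite signs on the two spectral halves. For a unit
vector $b$ this gives $|\ip{b}{G_jb}|\le\max_\pm\{q_\pm(b)+h_\pm\}$. By the
Cauchy--Schwarz inequality and \eqref{eq:flat}, eventually
\[
\{q_\pm(b)+h_\pm\}^2
\le\Big(\frac{s_\pm^2}{2}+\frac{h_\pm^2}{\eps}\Big)
\Big\{\frac{2q_\pm(b)^2}{s_\pm^2}+\eps\Big\}
\le(1+\eta)\,\tau\,\{2R(b)+\eps\}.
\]
So the first term in \eqref{eq:mix} is at most $(1-2\eta)\{6R(b)+3\eps\}$, and
\eqref{eq:mix} holds. Lemma \ref{lem:mix} and \eqref{eq:match} give
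$O_\kappa\le t$. Since $\eta$ is arbitrary, b) follows.

c) The left-hand side of \eqref{eq:root} increases strictly from $0$ to
$\infty$, so there is a unique root $t_*$. One of the sequences $a^\pm$ is
constantly equal to $a$, say $a^+$. Take a pair in $\Pk$ with
$t=\TV/(1-\TV)<\infty$. Apply Lemmas \ref{lem:var} and \ref{lem:cher} a) to
$f(x)=L^{-1}\sum_{\ell\le L}\ip{\beta_\ell}{x-\mu}^2\ge0$, with $\beta_\ell$ as
in (F1). As $L\to\infty$ and the approximation in (F1) improves, the means of
$f$ tend to $1\pm a$, and the bounds on its standard deviations tend to
$\sqrt\eps\,(1\pm a)$. Comparing the lower and upper bounds for $\int f\,dP_0$,
we obtain
\[
(1+a)(1-\sqrt{\eps t})\le(1-a)\big(1+\min\{t,\sqrt{\eps t}\}\big),
\]
that is, $t\ge t_*$.

Conversely, let $p=\sqrt{\eps t_*}$ and $p'=\min(t_*,p)$. They satisfy
\eqref{eq:cover} at $a=\|A\|$, and hence at all smaller nonnegative values. The
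matching operators satisfy $-pI\le G_j\le p'I$. Thus $I-G_j/t_*\ge0$ and
$\ip{b}{G_jb}^2\le\eps t_*$ for unit vectors $b$. Lemma \ref{lem:mix}, with
three Gaussian noises, gives $O_\kappa\le t_*$. If $\eps\le a$, then
$t=a^2/\eps$ solves \eqref{eq:root}.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:quad}}

The forms $Q_j$ are affine invariant. We may thus assume that $\mathbf x$ has
mean $0$ and covariance matrix $I$ under $P_H$, and mean $d$ and covariance
matrix $\mathrm{diag}(\rho_1,\dots,\rho_k)$ under $P_D$. Both $d$ and the
$\rho_\ell$ depend on $k$. Write $x_\ell=\xi_\ell$ under $P_H$ and
$x_\ell=d_\ell+\sqrt{\rho_\ell}\,\zeta_\ell$ under $P_D$. Then
\begin{equation}\label{eq:canon}
\Upsilon_k(X_H)=\sum_\ell\Big\{\xi_\ell^2-\frac{(\xi_\ell-d_\ell)^2}{\rho_\ell}\Big\},\qquad
\Upsilon_k(X_D)=\sum_\ell\Big\{\rho_\ell\Big(\zeta_\ell+\frac{d_\ell}{\sqrt{\rho_\ell}}\Big)^2-\zeta_\ell^2\Big\}.
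\end{equation}
The eigenvalues of $A_k$ are $(\rho_\ell-1)/(\rho_\ell+1)$, and
$\Delta_k^2=\sum2d_\ell^2/(1+\rho_\ell)$. The matrix $A_k$ represents the
compression of $A$ to $\Gamma^{1/2}\mathrm{span}\{\phi_1,\dots,\phi_k\}$. These
subspaces increase and have a dense union. Hence $\Delta_k\uparrow\Delta$ and
$\tr(A_k^2)\uparrow\tr(A^2)$. If $A\ge0$, the $\ell$-th largest eigenvalue of
$A_k$ increases to $a_\ell$.

\begin{proof}[Proof of Theorem \ref{th:three}]
Let $\alpha_\ell=\min(1/\rho_\ell,3)$ and $\gamma_\ell=\min(\rho_\ell,3)$. By
\eqref{eq:canon}, $\Upsilon_k(X_D)-\Upsilon_k(X_H)$ is at least
\[
U=\sum_\ell\big\{\gamma_\ell(\zeta_\ell+d_\ell/\sqrt{\rho_\ell})^2-\zeta_\ell^2\big\}
+\sum_\ell\big\{\alpha_\ell(\xi_\ell-d_\ell)^2-\xi_\ell^2\big\}.
\]
The mean of $U$ is $J=J_1+J_2$, where $J_1=\sum(\alpha_\ell+\gamma_\ell-2)$ and
$J_2=\sum d_\ell^2(\alpha_\ell+\gamma_\ell/\rho_\ell)$. The term
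$\alpha_\ell+\gamma_\ell-2$ equals $(\rho_\ell-1)^2/\rho_\ell$ when
$1/3\le\rho_\ell\le3$, and is at least one otherwise. It follows that
\[
J_1\ge\tr(A_k^2),\qquad \sum\{(\alpha_\ell-1)^2+(\gamma_\ell-1)^2\}\le5J_1 .
\]
Also $\alpha_\ell+\gamma_\ell/\rho_\ell\ge2/(1+\rho_\ell)$, so that
$J_2\ge\Delta_k^2$.

Apply Lemma \ref{lem:var}, with $\eps=0$, separately to the positive and the
negative coefficients. This gives
$\Var(\sum z_\ell\xi_\ell^2)\le4\sum z_\ell^2$ for real $z_\ell$, and likewise
for $\zeta$. The quadratic part of $U$ thus has variance at most $20J_1$. Its
linear part has variance at most $12J_2$. Hence $\Var U\le40J$, and Chebyshev's
inequality yields
\begin{equation}\label{eq:cheb}
\PP(U\le0)\le40/J,\qquad \PP(U\le J/2)\le160/J .
\end{equation}
This proves the bound. If $Y_3=1$, the bound tends to zero by Corollary
\ref{cor:FH}. The converse follows from \eqref{eq:auc}.
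\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ell}]
Both $\xi$ and $\zeta$ have the law of $Sg$, where $g$ is a standard normal
vector independent of $S$. Put $\theta_\ell=\rho_\ell-1\in[0,\bar\rho-1]$. By
\ref{A2}, $\|d\|$ is bounded in $k$.

a) Here $d=0$. Build both variables in \eqref{eq:canon} from the same $(S,g)$.
With $U=\sum\theta_\ell g_\ell^2/\rho_\ell$, we then have
\[
\Upsilon_k(X_H)=S^2U\le\Upsilon_k(X_D)\le\bar\rho\,S^2U .
\]
Thus $F_H(u)-F_D(u)\le\PP(S^2U\le u<\bar\rho\,S^2U)$. Conditioning on $U$ shows
that this is at most $\omega(\log\bar\rho)$.

b) Let $T_k=\sum\theta_\ell$. Then $T_k\ge2\tr A_k\to\infty$. Since $A$ is
compact, for each $\eta>0$ the number of $\theta_\ell$ exceeding $\eta$ is
bounded in $k$. Hence $\sum\theta_\ell^2=o(T_k)$. By \eqref{eq:canon},
\[
\Upsilon_k(X_H)=S^2\sum\frac{\theta_\ell}{\rho_\ell}g_\ell^2+O_P(1),\qquad
\Upsilon_k(X_D)=S^2\sum\theta_\ell g_\ell^2+O_P(1).
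\]
Both sums have mean $T_k+o(T_k)$ and variance $o(T_k)$. Therefore
$\Upsilon_k(X_j)/T_k$ converges in law to $S^2$ for both $j$. The limiting
distribution function is continuous, so both distribution functions converge to
it uniformly. This implies b).

c) Let $c_k$ be the geometric mean of the $\rho_\ell$ and put
$y_\ell=\log(\rho_\ell/c_k)$. The $y_\ell$ are uniformly bounded and add up to
zero. Compactness gives $c_k\to1$. Thus, for each fixed $\ell$, the $\ell$-th
largest of the $y$'s tends to $\log\{(1+a_\ell)/(1-a_\ell)\}\ge2a_\ell$. Since
$\sum a_\ell^2=\infty$, we get $M_k=\sum y_\ell^2\to\infty$.

Up to $O_P(1)$ terms, $Q_H-c_kQ_D$ equals
\[
-S^2\sum(e^{-y_\ell}-1)g_\ell^2\ \text{ under }P_H,\qquad
c_kS^2\sum(e^{y_\ell}-1)g_\ell^2\ \text{ under }P_D .
\]
Each sum has mean at least $cM_k$, for a constant $c>0$, and variance $O(M_k)$.
As $S>0$, the probability that $Q_H/Q_D>c_k$ tends to zero under $P_H$ and to
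one under $P_D$. Singularity follows from \eqref{eq:auc}.
\end{proof}

\subsection{Proof of the results in Section \ref{sec:cons}}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Fix $j$, write $n=n_j$, and standardize the scores of sample $j$ by
$\mathbf m_j$ and $\Sigma_j$. Let $e$ be their average and $I+E$ their
empirical second moment matrix. Their sample covariance matrix is
$I+E-ee^\top$, and
\begin{equation}\label{eq:est}
\E\|e\|^2=k/n,\qquad \E\|E\|_{\hs}^2\le\kappa k^2/n\to0 .
\end{equation}

a) Let $y=\Sigma_j^{-1/2}(\mathbf x-\mathbf m_j)$ for a new subject from either
population. By \ref{A2}, $\|y\|^2=O_P(k)$. Hence $\|y\|\|e\|=o_P(1)$, and
\[
\widehat Q_j-Q_j=-y^\top Ey+y^\top E(I+E)^{-1}Ey+o_P(1).
\]
Conditionally on $y$, the means of $(y^\top Ey)^2$ and $\|Ey\|^2$ are at most
$\kappa\|y\|^4/n$ and $\kappa k\|y\|^2/n$. Therefore
$\widehat\Upsilon_k-\Upsilon_k=o_P(1)$ at a new subject. By Markov's
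inequality, the conditional probability, given the samples, that this
difference exceeds one in absolute value tends to zero in probability. The
first claim now follows from \eqref{eq:cheb}, since $J\to\infty$. The second
follows from the convergence in law of $\Upsilon_k(X_j)/T_k$ to $S^2$.

b) We have $\sigma_j(W)\ge\|\Sigma_j^{1/2}W\Sigma_j^{1/2}\|_{\hs}$. By
\eqref{eq:est}, uniformly over semidefinite $W\ne0$,
\[
\tr\{W(\widehat\Sigma_j-\Sigma_j)\}=o_P(1)\,\sigma_j(W),\qquad
\widehat\sigma_j(W)=\{1+o_P(1)\}\,\sigma_j(W).
\]
Thus $|\widehat r(W)-r(W)|\le o_P(1)\{1+|r(W)|\}$ uniformly in $W$. The
$\beta_\ell$ in (F1) may be taken in the span of the basis, so
$\liminf_k\sup_Wr(W)\ge\sqrt\tau$. Hence $\PP\{r(\widehat W)>r_0\}\to1$ for
every $r_0<\sqrt\tau$.

Centring at $\widehat{\mathbf m}_H$ instead of the common mean adds to the
index a constant and a linear term with mean zero. Under $P_j$, the standard
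deviation of that term is at most
\[
2\,\sigma_j(\widehat W)\,\big\|\Sigma_j^{-1/2}(\widehat{\mathbf m}_H-\mathbf m_H)\big\|
=o_P(1)\,\sigma_j(\widehat W),
\]
by \ref{A2} and \eqref{eq:est}. For $\tau>0$, Lemmas \ref{lem:var} and
\ref{lem:cher} b), applied conditionally on the samples, conclude the proof.
For $\tau=0$ the bounds are trivial.
\end{proof}

\end{document}
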